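# Sharp Limits of Sequence Reconstruction under Trimming, Extension, and Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Germline immunoglobulin genes are observed through copies that have been trimmed, extended, and mutated. Mandalapu, Charan, Rameshwar, and Weinberger (2026) asked how many such traces determine a gene of length $n$ under three mutation-free models of Bhardwaj et al. (2021). They reported $\Theta(n)$ for TrimSuffixAndExtend, $\Theta(n^2)$ for TrimAndExtend, and bounds $\Omega(n)$ and $O(n^3)$ for SuffixExtend$_t$(TrimSuffix). We prove that all three trace complexities are $\Theta(n)$, with or without mutations. This closes the gap for the third model and refutes the quadratic lower bound for the second. We also determine the exact leading constant and the second-order term as the error probability vanishes, and attain both with linear-time decoders. Finally, we treat the most realistic model of Bhardwaj et al., in which traces are not aligned with the gene. There, $\Theta(n)$ traces are necessary and sufficient on average, while the worst case requires $n^{2-o(1)}$.

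## I. Introduction

An antibody sequence is formed by joining V, D, and J gene segments. In the process, the D segment loses symbols at both ends and acquires random flanks, and it may later mutate. Each sequenced antibody therefore supplies one corrupted copy, or *trace*, of a D gene. Bhardwaj et al. [1] described this process by a series of increasingly realistic channels. The *trace complexity* $T_\delta(n)$ of a channel is the number of independent traces needed to recover a gene of length $n$ with error probability at most $\delta$.

The hardest symbols to recover lie at the ends of the gene, since they survive in only about one trace in $n$. The other symbols of a trace, however, indicate whether an end symbol has survived. This paper measures exactly how much that indication is worth.

### A. Relevant Literature

The closest work is that of Mandalapu et al. [2]. For TrimSuffixAndExtend, they proved $T_\delta(n)=\Theta(n)$ using their Prefix-Filtered Mode (PFM) decoder. For TrimAndExtend, they proved an $O(n^2)$ upper bound and claimed a matching lower bound. They left open both the order for SuffixExtend$_t$(TrimSuffix) and the effect of mutations.

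Cavaco's earlier thesis [3] also studies gene reconstruction from corrupted copies. Its abstract, on which our comparison is based, reports bounds of order $n\log n$ for recovery with high probability. That order corresponds to polynomially small $\delta$ in (1) below, and we claim no novelty for the order alone in that regime.

Several of our tools have precedents. Using decoded symbols to judge the reliability of a trace is the idea of PFM, and growing a D gene outward from an interior piece is used by the MINING-D heuristic [4]. Our posterior recursions are of the kind used in change-point detection [5]. We sum Bhattacharyya bounds as in successive-cancellation decoding [6], and obtain polynomial prefactors by tilting, following Bahadur and Rao [7]. Sec. VI uses overlap alignment, as in shotgun sequencing [8], and single-symbol means, as in reconstruction from deletion traces [9], [10].

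### B. Our Contributions

Fix an alphabet size $q\ge2$ and a mutation rate $\varepsilon\in[0,1-1/q)$. For each of the three channels of [2], we prove that, uniformly in $\delta\in(0,1/2]$,

$$
T_\delta(n)=\frac n\kappa\left[\ln\frac1\delta-\frac12\ln\ln\frac1\delta+O\!\left(1+\frac{\ln n}{n}\ln\frac1\delta\right)\right].\tag{1}
$$

The constant $\kappa$ is given in (2). A decoder using $O(nN)$ arithmetic operations on $N$ traces attains (1).

- For TrimSuffixAndExtend ($W_1$), (1) sharpens the $\Theta(n)$ bound of [2] and extends it to mutations. When $\varepsilon=0$, the constant is $(\sqrt q-1)/(\sqrt q+1)$, which equals $1/3$ for DNA.
- For TrimAndExtend ($W_2$), the complexity is $\Theta(n)$, so Theorem 4 and Corollary 2 of [2] are false. Its constant $\kappa$ is twice that of $W_1$. Thus, for small $\delta$, two-sided trimming needs about *half* as many traces as one-sided trimming.
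- For SuffixExtend$_t$(TrimSuffix) ($W_3$), we lower the upper bound from $O(n^3)$ to the optimal $O(n)$, uniformly in $t$.
- For Extend$_t$(Mutate$_\varepsilon$(Trim)) ($W_4$), which [2] does not treat, the average-case complexity is $\Theta(n)$ for fixed $\delta$. When $\varepsilon>0$, the worst-case complexity is $\Theta(n^2\ln(1/\delta)/\ln n)$ for all $\delta\le1/n$.

Sec. II defines the channels and develops a test for a single coordinate. Secs. III–VI treat the four channels in turn. The longer proofs are in the Appendix.

## II. Channel Models and Preliminaries

Let $\mathcal X=\mathbb Z_q$, let $\mathbf x\in\mathcal X^n$ be the gene, and put $M=(n+1)(n+2)/2$. Write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. A *mutated copy* of a symbol equals that symbol with probability $1-\varepsilon$, and is otherwise uniform over the other $q-1$ symbols.

Each channel draws a *retained interval* $I=[L+1:K]$, makes independent mutated copies of the symbols of $\mathbf x_I$, and pads the result with independent uniform symbols.

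1. **Channel $W_1$:** $L=0$ and $K\sim\mathrm{Unif}([0:n])$. It appends $n-K$ symbols.
2. **Channel $W_2$:** $(L,K)$ is uniform over the $M$ pairs with $0\le L\le K\le n$. It prepends $L$ symbols and appends $n-K$.
3. **Channel $W_3$:** $(L,K)$ is as in $W_1$. It appends $E\sim\mathrm{Unif}([0:t])$ symbols, where $t\ge1$.
4. **Channel $W_4$:** $(L,K)$ is as in $W_2$. It prepends $E_1$ symbols and appends $E_2$, where $E_1,E_2\sim\mathrm{Unif}([0:t])$ and $t\ge0$.

The variables $E,E_1,E_2$ are independent of each other and of $(L,K)$. For $\varepsilon=0$, channels $W_1$–$W_3$ are exactly those of [2]. Throughout, the positive constants $c,C$, all implied constants, and the meaning of "large $n$" depend only on $q,\varepsilon,t$, and on $\delta$ in statements about fixed $\delta$.

**Definition 1.** Let $p^{(N)}_{e,\mathcal A}$ be the probability that algorithm $\mathcal A$ fails to recover a uniformly random $\mathbf x$ from $N$ independent traces. Set $T_{\delta,\mathcal A}(n)=\min\{N:p^{(N)}_{e,\mathcal A}\le\delta\}$ and $T_\delta(n)=T_{\delta,\mathrm{MAP}}(n)$, where MAP is the optimal, maximum a posteriori, decoder. Let $T^{\mathrm{wc}}_\delta(n)$ be the least $N$ for which some algorithm has error probability at most $\delta$ for every $\mathbf x$.

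**Definition 2.** A channel has *trace constant $\kappa$, attained by $\mathcal A$*, if both $T_\delta(n)$ and $T_{\delta,\mathcal A}(n)$ satisfy (1) for all large $n$ and all $\delta\in(0,1/2]$.

To describe the constants, put
$$
\theta=1-\frac{q\varepsilon}{q-1}\in(0,1],\qquad \lambda(a,b)=1-\theta+q\theta\,\mathbf 1\{a=b\}.
$$
A mutated copy of $a$ equals $b$ with probability $\lambda(a,b)/q$. The two values of $\lambda$ are $\lambda_+=1+(q-1)\theta$ and $\lambda_-=1-\theta$. For a trace $\mathbf y$, abbreviate $\lambda_i=\lambda(x_i,y_i)$, with the convention $1/0=\infty$.

Let $\Lambda_1,\Lambda_2,\dots$ be i.i.d., equal to $\lambda_+$ with probability $1-\varepsilon$ and to $\lambda_-$ otherwise. For $z\ge 0$ and $s\in\{0,1,\dots,\infty\}$, define
$$
g(z)=\frac{\big(\sqrt{z+\lambda_+}-\sqrt{z+\lambda_-}\big)^2}{q},\qquad S_s=\sum_{0\le m<s}\frac1{\Lambda_1\cdots\Lambda_m},\qquad \gamma_s=\mathbb E\,g(S_s),
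$$
and let $g(\infty)=0$. The trace constants of $W_1,W_2,W_3$ will be

$$
\kappa_1=\gamma_\infty,\qquad\kappa_2=2\gamma_\infty,\qquad\kappa_3=\frac1{t+1}\sum_{s=0}^t\gamma_s.\tag{2}
$$

When $\varepsilon=0$, every $\Lambda_i$ equals $q$, so
$$
\gamma_s=\frac{\big(\sqrt{q-q^{-s}}-\sqrt{1-q^{-s}}\big)^2}{q-1},\qquad \gamma_\infty=\frac{\sqrt q-1}{\sqrt q+1}.
$$

**Lemma 1.** *The function $g$ is decreasing, and for $z,\Delta\ge0$,*
$$
\frac{\theta^2}{4(1+z)}\le g(z)\le1,\qquad g(z+\Delta)\ge g(z)-2\sqrt\Delta .
$$
*Moreover, $\beta:=\mathbb E\Lambda_1^{-1/2}<1$, and $\gamma_s$ decreases to $\gamma_\infty>0$, with $\gamma_s-\gamma_\infty\le2\beta^s/(1-\beta)$.*

The proof is in Appendix A.

We now describe the test used for $W_1$–$W_3$. Fix $j\in[n]$ and $J\subseteq[n]\setminus\{j\}$, and suppose that $\mathbf x_J$ is known. The *context* $V$ of a trace consists of its length and its symbols at positions in $J$. In lower bounds, we also let $V$ include $L$. Define
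$$
\pi=P(j\in I\mid V),\qquad Z=\frac{1-\pi}{\pi}.
$$
The law of $V$ does not depend on $x_j$, and

$$
P(y_j=b\mid V)=\frac{1-\pi+\pi\lambda(x_j,b)}{q}.\tag{3}
$$

If the trace is shorter than $j$, then $\pi=0$, and we take $y_j$ to be a uniform dummy symbol. The *coordinate test* returns the maximum-likelihood estimate

$$
\widehat x_j\in\arg\max_{a\in\mathcal X}\prod_{i=1}^N\Big(1-\pi^{(i)}+\pi^{(i)}\lambda\big(a,y^{(i)}_j\big)\Big),\tag{4}
$$

with ties broken uniformly. Subtracting $\mathbf x$ coordinatewise from the traces shows that its error probability $e(N)$ does not depend on $\mathbf x$. The *strength* of the test is
$$
H=\mathbb E[\pi g(Z)]=\mathbb E[\mathbf 1\{j\in I\}\,g(Z)].
$$
To state bounds compactly, write
$$
F^\pm_\kappa(N)=\frac{1}{\sqrt{1+\nu}}\exp\!\left(-\nu\pm C\Big(1+\frac{\nu\ln n}{n}\Big)\right),\qquad \nu=\frac{\kappa N}{n}.
$$
An inequality involving $F_\kappa^\pm$ is asserted for some $C$, all large $n$, and all $N\ge1$.

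**Lemma 2.**

*(a) Every coordinate test satisfies $e(N)\le(q-1)(1-H)^N$.*

*(b) Suppose that $0<H\le1/2$, that $Z\notin(0,1)$ almost surely, and that $\mathbb E[\pi g(Z)\mathbf 1\{Z\ge1\}]\ge cH$. Then*
$$
e(N)=\Theta\!\left(\frac{(1-H)^N}{\sqrt{1+NH}}\right).
$$
*In particular, $H\le\frac\kappa n(1+O(\frac{\ln n}n))$ implies $e(N)\ge F^-_\kappa(N)$, and $H\ge\frac\kappa n(1-O(\frac{\ln n}n))$ implies $e(N)\le F^+_\kappa(N)$.*

The proof is in Appendix B. Both conditions on $Z$ hold whenever $Z\ge1$ almost surely.

**Lemma 3.**

*(a) For $W_1$–$W_3$, we have $p^{(N)}_{e,\mathrm{MAP}}\ge e(N)$, where the test has $j=n$, $J=[n-1]$, and $L$ included in the context.*

*(b) For all four channels, uniformly in $t$, we have $T_\delta(n)\ge\frac n2\ln\frac1{2\delta}$, and $T_\delta(n)=\Omega(n)$ for every fixed $\delta\in(0,1)$.*

**Lemma 4.** *If $p^{(N)}_{e,\mathrm{MAP}}\ge F^-_\kappa(N)$ and $p^{(N)}_{e,\mathcal A}\le F^+_\kappa(N)$, then the channel has trace constant $\kappa$, attained by $\mathcal A$.*

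These two lemmas are proved in Appendix C.

## III. TrimSuffixAndExtend (Channel $W_1$)

Let $Z_j,H_j,e_j$ refer to the test for coordinate $j$ with $J=[j-1]$. Here and below, $d=n-j+1$. Given the context, the posterior weight of $K=k$ is proportional to $\prod_{i\le\min(k,j-1)}\lambda_i$. Since $d$ values of $k$ retain coordinate $j$,

$$
Z_j=\frac{B_j}{d},\qquad B_j=\sum_{k=0}^{j-1}\prod_{i=k+1}^{j-1}\lambda_i^{-1}.\tag{5}
$$

**Lemma 5.** *For $W_1$, we have $H_n=\gamma_n/(n+1)$ and $H_j\ge dH_n$ for every $j$.*

*Proof.* The event $j\in I$ has probability $d/(n+1)$. Given this event, $\lambda_1,\dots,\lambda_{j-1}$ are i.i.d. copies of $\Lambda_1$, so $B_j$ is distributed as $S_j$. Hence $H_j=\frac d{n+1}\mathbb E g(S_j/d)\ge\frac{d}{n+1}\gamma_n$, with equality for $j=n$. ∎

**Theorem 1.** *For $W_1$, we have $p^{(N)}_{e,\mathrm{MAP}}\ge F^-_{\kappa_1}(N)$.*

*Proof.* We have $Z_n\ge1$, and Lemmas 1 and 5 give $H_n=\frac{\kappa_1}n(1+O(1/n))$. Apply Lemmas 3(a) and 2(b). ∎

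Our decoder runs the coordinate tests in order. Its starting point $h$ is $0$, except in Sec. IV.

> **Algorithm 1: Posterior-Weighted Mode (PWM)**
>
> For $j=h+1,\dots,n$:
>
> 1. Set $J=[h+1:j-1]$. Compute $\pi$ for each trace, using $\widehat{\mathbf x}_J$ in place of $\mathbf x_J$. Set $\pi=0$ if the context is impossible under $\widehat{\mathbf x}_J$.
> 2. Choose $\widehat x_j$ by (4).

Since $B_1=1$ and $B_{j+1}=1+B_j/\lambda_j$, PWM takes $O(nN)$ arithmetic operations.

**Theorem 2.** *For $W_1$, we have $p^{(N)}_{e,\mathrm{PWM}}\le F^+_{\kappa_1}(N)$. Moreover, for all $n\ge1$ and $\delta\in(0,1)$,*
$$
T_{\delta,\mathrm{PWM}}(n)\le\left\lceil\frac{n+1}{\kappa_1}\ln\frac q\delta\right\rceil .
$$

*Proof.* At its first error, PWM is using the true $\mathbf x_J$. Therefore $p^{(N)}_{e,\mathrm{PWM}}\le\sum_je_j(N)$.

Put $r=(1-H_n)^N$. Lemma 5 and Bernoulli's inequality give $1-H_j\le(1-H_n)^d$, so $e_j(N)\le(q-1)r^d$ by Lemma 2(a). Thus

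$$
p^{(N)}_{e,\mathrm{PWM}}\le e_n(N)+\frac{(q-1)r^2}{1-r}\le\frac{(q-1)r}{1-r}.\tag{6}
$$

The last expression is at most $\delta$ when $r\le\delta/q$. As $H_n\ge\kappa_1/(n+1)$, the explicit bound follows.

If $NH_n\ge1$, then $r^2/(1-r)=O(re^{-NH_n})=O(e_n(N))$ by Lemma 2(b). So (6) and that lemma give the bound $F^+_{\kappa_1}(N)$. If $NH_n<1$, then $F^+_{\kappa_1}(N)\ge1$ for a large enough $C$. ∎

Lemma 4 now gives the main result for this channel.

**Corollary 1.** *Channel $W_1$ has trace constant $\kappa_1$, attained by PWM.*

*Remark 1.* When $\varepsilon=0$, traces that disagree with the decoded prefix have $\pi=0$, and all others share one value of $\pi$. PWM then coincides with PFM, so PFM itself attains (1). For $q=4$, the analysis in [2] gives a coefficient of about $11.4$ for $n\ln(1/\delta)$. The exact coefficient is $3$.

## IV. TrimAndExtend (Channel $W_2$)

For the lower bound, we reveal the left endpoint of each retained interval.

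**Theorem 3.** *For $W_2$, we have $p^{(N)}_{e,\mathrm{MAP}}\ge F^-_{\kappa_2}(N)$.*

*Proof.* Consider the test of Lemma 3(a). If $L=n$, then $Z=\infty$. Given $L=l<n$, the endpoint $K$ is uniform on $[l:n]$, so
$$
Z=\sum_{k=l}^{n-1}\prod_{i=k+1}^{n-1}\lambda_i^{-1}\ge1.
$$
Given also $K=n$, this is distributed as $S_{n-l}$. By Lemma 1,
$$
H=\frac1M\sum_{s=1}^n\gamma_s=\frac{n\gamma_\infty+O(1)}M=\frac{\kappa_2}n\big(1+O(1/n)\big).
$$
Apply Lemma 2(b). ∎

To match this bound without knowing $L$, we start at the midpoint, which survives in about half of the traces.

> **Algorithm 2: Center-Out PWM (CPWM)**
>
> 1. Run PWM with $h=\lfloor n/2\rfloor$ to estimate $x_{h+1},\dots,x_n$.
> 2. Run it again on the reversed traces to estimate $x_{n-h},\dots,x_1$.
> 3. Take coordinates $1,\dots,h$ from the second run and the rest from the first.

**Theorem 4.** *For $W_2$, we have $p^{(N)}_{e,\mathrm{CPWM}}\le F^+_{\kappa_2}(N)$.*

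The channel commutes with reversal, so it suffices to analyze the first run. In this section, $Z_j,H_j,e_j$ refer to $J=[h+1:j-1]$. We compute the odds, bound the strengths, and then sum the errors.

*Step 1.* Put $\mu_i=\lambda_i$ for $i\in J$ and $\mu_i=1$ otherwise. The posterior weight of $(L,K)=(l,k)$ is proportional to $\prod_{i=l+1}^k\mu_i$. Define
$$
G_k=\sum_{l=0}^k\prod_{i=l+1}^k\mu_i,\qquad\text{so that}\qquad G_0=1,\quad G_k=1+\mu_kG_{k-1}.
$$
The pairs with $l<j\le k$ have total weight $dG_{j-1}$. Those with $k<j$ have total weight $\sum_{k<j}G_k$, and those with $l\ge j$ have total weight $d(d+1)/2$. Hence

$$
Z_j=\frac{\sum_{k=0}^{j-1}G_k+d(d+1)/2}{d\,G_{j-1}}.\tag{7}
$$

In particular, $Z_n\ge1$, and CPWM takes $O(nN)$ arithmetic operations.

*Step 2.* A context of logarithmic length is almost as useful as knowing $L$. Put
$$
s=\left\lceil\frac{3\ln(n+2)}{\ln(1/\beta)}\right\rceil,\qquad \eta=\frac{n-s}{M}\left(\gamma_\infty-\frac2{(n+2)^2}\right)=\frac{\kappa_2}n\left(1-O\Big(\frac{\ln n}n\Big)\right).
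$$

**Lemma 6.** *For large $n$, we have $H_j\ge\theta^2/64$ when $h<j\le h+s$, and $H_j\ge\eta(d+1)/2$ when $h+s<j\le n$.*

The proof is in Appendix D.

*Step 3: Proof of Theorem 4.* Considering the first error of each run, Lemmas 2(a) and 6 give
$$
\tfrac12\,p^{(N)}_{e,\mathrm{CPWM}}\le e_n(N)+(q-1)\sum_{d\ge2}e^{-N\eta(d+1)/2}+(q-1)s\,e^{-N\theta^2/64}.
$$
We may assume that $\nu=\kappa_2N/n\ge1$, since otherwise $F^+_{\kappa_2}(N)\ge1$ for a large enough $C$.

We have $Z_n\ge1$ and $\eta\le H_n\le n/M\le1/2$. Lemma 2(b) therefore bounds the first term by $F^+_{\kappa_2}(N)$. For large $n$, we have $N\eta\ge0.9\nu$, so the second term is $O(e^{-1.35\nu})$. The third is $O(e^{-cn\nu}\ln n)=O(e^{-2\nu})$. Both are $O(e^{-\nu}/\sqrt{1+\nu})$, and are absorbed by increasing $C$. ∎

Together with Lemmas 3(b) and 4, the two theorems give the following.

**Corollary 2.** *Channel $W_2$ has trace constant $\kappa_2=2\kappa_1$, attained by CPWM. In particular, $T_\delta(n)=\Theta(n)$ for every fixed $\delta\in(0,1)$.*

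*Remark 2.* Corollary 2 contradicts the $\Omega(n^2)$ bound in [2, Thm. 4]. The proof there considers the trace laws $P,P'$ of $0^n$ and $0^{n-1}1$, with $\varepsilon=0$. With $p=n/M$, it asserts that
$$
D(P\|P')\le\frac2{n+2}\ln\!\Big(1+\frac{qp}{1-p}\Big)=O(n^{-2}),
$$
where we measure divergence in nats. This does bound the divergence between the laws of the *last symbol alone*, which equals $p\ln(1+qp/(1-p))$. It fails for whole traces. By Appendix B, $1-H_n$ is the Bhattacharyya coefficient of a part of the trace. Data processing and Jensen's inequality then give
$$
D(P\|P')\ge-2\ln(1-H_n)\ge2\eta=\Omega(1/n).
$$
The $O(n^2)$ guarantee of [2] for the Bit-Wise Mode decoder remains valid, but it is not the optimal order.

## V. SuffixExtend$_t$(TrimSuffix) (Channel $W_3$)

We return to $h=0$ and $J=[j-1]$. Given a trace length $m\ge j$, the endpoint $K$ is uniform on $[k_0:k_1]$, where $k_0=\max(0,m-t)$ and $k_1=\min(n,m)$. As in (5),

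$$
Z_j=\frac1{|[k_0:k_1]\cap[j:n]|}\sum_{k=k_0}^{j-1}\prod_{i=k+1}^{j-1}\lambda_i^{-1}.\tag{8}
$$

The sum has at most $t$ terms, so PWM again takes $O(nN)$ operations for fixed $t$.

**Lemma 7.** *For $W_3$ and all $n,t\ge1$, we have $H_j\ge dH_n$ and $H_n\ge\kappa_3/(n+1)$. The latter is an equality when $n\ge t$. The test for coordinate $n$ satisfies the hypotheses of Lemma 2(b).*

The proof is in Appendix E.

**Theorem 5.** *For $W_3$, we have $p^{(N)}_{e,\mathrm{MAP}}\ge F^-_{\kappa_3}(N)$ and $p^{(N)}_{e,\mathrm{PWM}}\le F^+_{\kappa_3}(N)$. Moreover, for all $n,t\ge1$ and $\delta\in(0,1)$,*
$$
T_{\delta,\mathrm{PWM}}(n)\le\left\lceil\frac{n+1}{\kappa_3}\ln\frac q\delta\right\rceil .
$$

*Proof.* The lower bound follows from Lemmas 3(a), 2(b), and 7. For the upper bounds, repeat the proof of Theorem 2 with Lemma 7 in place of Lemma 5 and $\kappa_3$ in place of $\kappa_1$. ∎

Since $\kappa_3\ge\kappa_1$ for every $t$, Lemmas 3(b) and 4 settle the question left open in [2].

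**Corollary 3.** *For fixed $t$, channel $W_3$ has trace constant $\kappa_3$, attained by PWM. For fixed $\delta\in(0,1)$, we have $T_\delta(n)=\Theta(n)$ uniformly in $t$.*

## VI. Extend$_t$(Mutate$_\varepsilon$(Trim)) (Channel $W_4$)

The upper bounds above hold for every input, so Corollaries 1–3 also describe $T^{\mathrm{wc}}_\delta(n)$. Channel $W_4$ hides the offset between a trace and the gene, and the two notions of complexity separate. We begin with the average case.

> **Algorithm 3: StripAlignAndVote**
>
> 1. Remove the first $t$ and last $t$ symbols of each trace. Keep the resulting strings of length at least $n/2$, and call them *reads*.
> 2. Take a longest read as the reference. Among the shifts giving an overlap of at least $n/4$ with it, place each other read at one that maximizes the fraction of agreements.
> 3. Output the mode of each occupied column. Declare failure if a step is impossible or the number of columns is not $n$.

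**Theorem 6.** *For $W_4$, large $n$, and $e^{-n\theta^4/64}\le\delta\le1/4$, we have $T_\delta(n)=\Theta(n\ln(1/\delta))$. Algorithm 3 attains this order.*

The proof is in Appendix F. Alignment by overlaps fails for nearly constant genes, and such genes are much harder for every decoder.

**Theorem 7.** *For $W_4$ with $\varepsilon>0$, large $n$, and $0<\delta\le1/8$,*
$$
c\,\frac{n^2\ln(1/\delta)}{\ln n}\le T^{\mathrm{wc}}_\delta(n)\le C\,\frac{n^2\ln(n/\delta)}{\ln n}.
$$

The proof is in Appendix G.

**Corollary 4.** *For $W_4$ with $\varepsilon>0$ and $\delta\le1/n$, we have $T^{\mathrm{wc}}_\delta(n)=\Theta(n^2\ln(1/\delta)/\ln n)$. At $\delta=1/n$, the worst-case complexity is $\Theta(n^2)$ and the average-case complexity is $\Theta(n\ln n)$.*

Two questions about $W_4$ remain open. For fixed $\delta$, the bounds of Theorem 7 differ by a factor of order $\ln n$. We also have not determined the leading constant in Theorem 6.

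## Appendix

### A. Proof of Lemma 1

Since $\lambda_+-\lambda_-=q\theta$,
$$
g(z)=\frac{q\theta^2}{\big(\sqrt{z+\lambda_+}+\sqrt{z+\lambda_-}\big)^2}.
$$
Thus $g$ decreases, and $g(z)\le g(0)\le\lambda_+/q\le1$. The denominator is at most $4(z+q)\le4q(1+z)$, which gives the lower bound.

From the definition of $g$,
$$
\sqrt{g(z)}-\sqrt{g(z+\Delta)}\le\sqrt{z+\Delta+\lambda_-}-\sqrt{z+\lambda_-}\le\sqrt\Delta .
$$
Multiplying by $\sqrt{g(z)}+\sqrt{g(z+\Delta)}\le2$ gives the second inequality.

Strict concavity of the square root gives $\beta=(\sqrt{\lambda_+}+(q-1)\sqrt{\lambda_-})/q<1$. Subadditivity gives $\mathbb E\sqrt{S_\infty-S_s}\le\sum_{m\ge s}\beta^m$. Taking $s=0$ shows that $S_\infty$ is finite almost surely, so $\gamma_\infty>0$. The other claims follow because $S_s$ increases in $s$ and $g(S_s)-g(S_\infty)\le2\sqrt{S_\infty-S_s}$. ∎

### B. Proof of Lemma 2

Let $P,P'$ be the laws of $(V,y_j)$ under $x_j=a$ and $x_j=a'\ne a$. By (3), when $\pi>0$, their conditional laws given $V$ differ only by exchanging the masses $\pi(Z+\lambda_+)/q$ and $\pi(Z+\lambda_-)/q$ at $a$ and $a'$. When $\pi=0$, they coincide. Hence
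$$
\rho:=\sum\sqrt{PP'}=1-\tfrac12\sum\big(\sqrt P-\sqrt{P'}\big)^2=1-H.
$$
Let $m_N=\sum\min(P^{\otimes N},P'^{\otimes N})$, which by symmetry does not depend on $a,a'$. The error probabilities of any test under $a$ and $a'$ sum to at least $m_N$. Under $a$, the probability that $a'$ has at least as large a likelihood is at most $m_N$. Therefore
$$
m_N/2\le e(N)\le(q-1)m_N.
$$
Since $m_N\le\rho^N$, part (a) follows.

For (b), let $Q=\sqrt{PP'}/\rho$. Let $\Sigma$ be the sum of $N$ independent copies of $X=\ln(P/P')$ under $Q$. Then

$$
m_N=\rho^N\,\mathbb E_Q\,e^{-|\Sigma|/2}.\tag{9}
$$

Put $\xi=\ln\frac{Z+\lambda_+}{Z+\lambda_-}$. The variable $X$ equals $\xi$ when $y_j=a$, equals $-\xi$ when $y_j=a'$, and vanishes otherwise. It also vanishes when $\pi=0$. For a context $V$ with $\pi>0$, each of the first two cases has $Q$-mass
$$
P(V)\,\pi\sqrt{(Z+\lambda_+)(Z+\lambda_-)}\,\big/(q\rho).
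$$
So $X$ is symmetric under $Q$.

It is also bounded by a constant $B$. If $Z\ge1$, then $\xi\le\ln(1+q)$. If $Z=0$ and $\varepsilon>0$, then $\xi=\ln(\lambda_+/\lambda_-)$. If $Z=0$ and $\varepsilon=0$, then $\xi=\infty$, but the mass above is zero.

The identity $q\,g(Z)=4\sqrt{(Z+\lambda_+)(Z+\lambda_-)}\,\sinh^2(\xi/4)$ gives
$$
\sigma^2:=\mathbb E_QX^2=\frac1\rho\,\mathbb E\left[\pi g(Z)\frac{\xi^2}{2\sinh^2(\xi/4)}\,\mathbf 1\{0<\xi<\infty\}\right].
$$
For $\xi\in(0,B]$, the fraction lies between two positive constants. The hypotheses therefore imply $\sigma^2=\Theta(H)$. With $v=\sigma\sqrt N$, it remains by (9) to show that $\mathbb E_Qe^{-|\Sigma|/2}=\Theta(1/(1+v))$.

The Berry–Esseen theorem [11] states that the distribution function of $\Sigma/v$ differs from the standard normal distribution function $\Phi$ by at most $3\mathbb E_Q|X|^3/(\sigma^3\sqrt N)\le3B/v$. Thus, for $u\ge0$,
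$$
\big|P_Q(|\Sigma|\le u)-(2\Phi(u/v)-1)\big|\le6B/v.
$$
In particular, $P_Q(|\Sigma|\le u)\le(u+6B)/v$. Integrating against $\frac12e^{-u/2}\,du$ gives
$$
\mathbb E_Qe^{-|\Sigma|/2}\le\min\{1,(2+6B)/v\}.
$$
For the lower bound, first suppose that $v\ge14B$. Since $2\Phi(z)-1\ge z/2$ on $[0,1]$, we get $P_Q(|\Sigma|\le14B)\ge B/v$. The expectation is then at least $Be^{-7B}/v$. If $v<14B$, Jensen's inequality bounds it below by $e^{-v/2}\ge e^{-7B}$.

The last assertions of (b) follow because $(1-H)^N/\sqrt{1+NH}$ decreases in $H$ and $\ln(1-H)=-H+O(H^2)$. ∎

### C. Proofs of Lemmas 3 and 4

*Lemma 3(a).* Reveal $x_1,\dots,x_{n-1}$ and the value of $L$ for every trace. This cannot increase the optimal error. Trace symbols beyond position $n$ are independent and uniform, so they can be discarded. As $x_n$ is uniform, the optimal rule is then (4).

*Lemma 3(b).* For $1\le r\le n/2$, all four channels satisfy $P(K>n-r)\le2r/(n+2)$. Given that every trace has $K\le n-r$, the traces are independent of the last $r$ symbols of $\mathbf x$. Hence
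$$
p^{(N)}_{e,\mathrm{MAP}}\ge(1-q^{-r})\Big(1-\frac{2r}{n+2}\Big)^N.
$$
For $r=1$, this is at least $\frac12e^{-2N/n}$, which proves the first claim. For the second, fix $r$ with $1-q^{-r}>\delta$. ∎

*Lemma 4.* Put $\ell=\ln(1/\delta)\ge\ln2$ and $\zeta=C\ln n/n$, and take $n$ large enough that $\zeta\le1/2$. If $p^{(N)}_{e,\mathrm{MAP}}\le\delta$, then
$$
(1+\zeta)\nu+\tfrac12\ln(1+\nu)+C\ge\ell .
$$
So either $\nu\ge\ell$, or $\nu\ge\ell-\frac12\ln(1+\ell)-\zeta\ell-C$. Both cases give the lower bound in (1).

Conversely, suppose that $\nu\ge\ell-\frac12\ln\ell+C'(1+\zeta\ell)$. Then $\nu\ge\ell/2$, so $\ln(1+\nu)\ge\ln\ell-1$. Consequently,
$$
(1-\zeta)\nu+\tfrac12\ln(1+\nu)-C\ge\ell-\zeta(\ell+1)+\tfrac{C'}2(1+\zeta\ell)-\tfrac12-C\ge\ell
$$
for $C'=2C+2$. Hence $p^{(N)}_{e,\mathcal A}\le\delta$. Rounding $N$ up changes $\nu$ by at most $\kappa/n$. ∎

### D. Proof of Lemma 6

Suppose first that $h<j\le h+s$. For large $n$, we have $\mathbb E\pi=P(j\in I)=jd/M\ge1/4$. Lemma 1 gives $g(Z_j)\ge\theta^2\pi/4$, so
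$$
H_j\ge\theta^2\,\mathbb E[\pi^2]/4\ge\theta^2/64.
$$

Now let $j>h+s$. Condition on any one of the $d(j-s)$ values of $(L,K)$ with $L\le j-1-s$ and $K\ge j$. Put $l'=\max(L,h)$. Then $j-1-l'\ge s$, and $\lambda_{l'+1},\dots,\lambda_{j-1}$ are i.i.d. copies of $\Lambda_1$.

For $l'\le k\le j-1$, the recursion for $G$ gives
$$
G_{j-1}\ge G_k\prod_{i=k+1}^{j-1}\lambda_i .
$$
Using this in (7), together with $G_{l'}\ge1$ and $d\ge1$, we obtain $Z_j\le S'+\Delta$, where
$$
S'=\sum_{k=l'}^{j-1}\prod_{i=k+1}^{j-1}\lambda_i^{-1},\qquad \Delta=U\prod_{i=l'+1}^{j-1}\lambda_i^{-1},\qquad U=\sum_{k<l'}G_k+\frac{d(d+1)}2.
$$
The variable $S'$ is distributed as $S_{j-l'}$.

For $i\le l'$, either $\mu_i=1$ or $y_i$ is a uniform padding symbol. These $\mu_i$ are therefore independent with mean one, and $\mathbb EG_k=k+1$ for $k<l'$. Since $l'+d\le n$,
$$
\mathbb EU=\frac{l'(l'+1)}2+\frac{d(d+1)}2\le M.
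$$
Also, $U$ is independent of $\lambda_{l'+1},\dots,\lambda_{j-1}$. Hence $\mathbb E\sqrt\Delta\le\sqrt M\,\beta^s\le(n+2)^{-2}$. By Lemma 1, the conditional mean of $g(Z_j)$ is at least $\gamma_\infty-2(n+2)^{-2}$.

Summing over the chosen values of $(L,K)$ gives
$$
H_j\ge\eta\,\frac{d(j-s)}{n-s}=\eta\left[1+(d-1)\Big(1-\frac d{n-s}\Big)\right].
$$
Finally, $d\le n-h-s\le(n-s)/2$, so the bracket is at least $(d+1)/2$. ∎

### E. Proof of Lemma 7

Condition on $K=k\ge j$ and $E=t-s$, where $s\in[0:t]$. Then $k_0=\max(0,k-s)$, so the sum in (8) has $s'\le\min(n,s)$ terms. The symbols before position $j$ are all retained, so this sum is distributed as $S_{s'}$. The denominator in (8) is at least one. Therefore
$$
H_j\ge\frac d{(n+1)(t+1)}\sum_{s=0}^t\gamma_{\min(n,s)}.
$$
For $j=n$, we have $s'=\min(n,s)$ and the denominator equals one, so equality holds. Since $\gamma_s$ decreases, the claims about the strengths follow.

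We have $0<H_n\le1/(n+1)\le1/2$. By (8), $Z_n$ is zero if the sum is empty and is at least one otherwise. It is infinite for traces shorter than $n$. Finally, $K=n$ and $E<t$ imply $Z_n\ge1$, so
$$
\mathbb E[\pi g(Z_n)\mathbf 1\{Z_n\ge1\}]\ge\frac t{t+1}\cdot\frac{\gamma_\infty}{n+1}\ge\frac{\gamma_\infty}2H_n.
$$
This verifies the hypotheses of Lemma 2(b). ∎

### F. Proof of Theorem 6

The lower bound is Lemma 3(b). For the upper bound, note that stripping removes all padding. Each read is a mutated copy of $\mathbf x$ on the interval $[L+t-E_1+1:K-t+E_2]$.

*Alignment.* A trace yields a read of length at least $3n/4$ with probability at least $c$. So the reference is that long except with probability $e^{-cN}$. Condition on all the intervals, and assume that this holds. Every read then has a true overlap of at least $n/4$ with the reference.

View mutations as additive noise in $\mathbb Z_q$, independent of $\mathbf x$. At the true shift, agreements are independent, each with probability
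$$
1/q+\theta^2(1-1/q)\ge1/q+\theta^2/2.
$$
A shift that is wrong by $u\ne0$ compares noisy copies of $x_i$ and $x_{i+u}$, with $i$ ranging over an interval. The differences $x_{i+u}-x_i$ are independent and uniform, because each, taken in increasing order of $i$, involves a coordinate not used before. So agreements at a wrong shift are independent, each with probability $1/q$.

By Hoeffding's inequality, the agreement fraction at a given shift falls on the wrong side of $1/q+\theta^2/4$ with probability at most $e^{-n\theta^4/32}$. There are at most $2n$ shifts per read. Hence all reads are placed correctly except with probability $2nNe^{-n\theta^4/32}$.

*Voting.* Now drop the conditioning, and consider the reads at their true positions. Let $p_j$ be the probability that a trace yields a read covering $j$. For $j\le(n+1)/2$, this occurs whenever $E_1=E_2=t$, $L<\min(j,n/4)$, and $K\ge3n/4$. There are at least $jn/16$ such pairs $(L,K)$. By symmetry, for every $j$,
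$$
p_j\ge c\min(j,n+1-j)/n.
$$
By the Chernoff bound, a given wrong symbol appears at least as often as $x_j$ in column $j$ with probability at most
$$
\inf_{z\ge1}\left(1+\frac{p_j}q\big[\lambda_+(z^{-1}-1)+\lambda_-(z-1)\big]\right)^N=(1-p_jg(0))^N.
$$
This event includes the case of an empty column. If none of these events occurs and the alignment is correct, exactly $n$ columns are occupied and their modes spell $\mathbf x$. The total error probability is thus at most
$$
e^{-cN}+2nNe^{-n\theta^4/32}+2(q-1)\sum_{j\ge1}e^{-cjN/n}.
$$
Take $N=\lceil Cn\ln(1/\delta)\rceil$. For large $C$, the first and third terms are each at most $\delta/3$. Since $\delta\ge e^{-n\theta^4/64}$, the second is $O(n^3e^{-n\theta^4/64})\,\delta$, which is at most $\delta/3$ for large $n$. ∎

### G. Proof of Theorem 7

*Lower bound.* Padding can be simulated without knowing $\mathbf x$, so it suffices to treat $t=0$. Let $P,P'$ be the trace laws of $0^n$ and $10^{n-1}$. Let $P_a$ be the law of a mutated copy of $a$. Since $\varepsilon>0$, the quantity $\chi_0=\chi^2(P_1\|P_0)$ is finite.

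For $k\in[0:n-1]$, a trace has length $n-k$ with probability $(k+1)/M$ under either input. Given this length, $L$ is uniform on $[0:k]$. The two conditional trace laws are product measures that differ only in the first factor, which is $P_0$ under $P$ and $P_0+(P_1-P_0)/(k+1)$ under $P'$. Empty traces contribute nothing. Hence
$$
D(P'\|P)\le\chi^2(P'\|P)=\sum_{k=0}^{n-1}\frac{k+1}M\cdot\frac{\chi_0}{(k+1)^2}\le\frac{\chi_0(1+\ln n)}M.
$$
The Bretagnolle–Huber inequality [12] states that the two error probabilities of any test based on $N$ samples sum to at least $\frac12e^{-ND(P'\|P)}$. Worst-case error at most $\delta$ therefore requires
$$
N\ge\frac{M\ln(1/(4\delta))}{\chi_0(1+\ln n)},
$$
which gives the claim for $\delta\le1/8$.

*Upper bound.* Assume that $n\ge4(t+1)$. By reversal symmetry, it suffices to recover $x_1,\dots,x_{\lceil n/2\rceil}$. We do so by counting each symbol in each window
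$$
A_i=[\max(1,i+1-t):i+1],\qquad 0\le i<\lceil n/2\rceil .
$$
These counts determine the symbols in order, since $x_{i+1}$ is the only symbol of $A_i$ not already known.

Fix $a\in\mathcal X$, and put $\phi(b)=\mathbf 1\{b=a\}-1/q$. For $i,r\ge0$, let $Y(i,r)=\phi(y_{i+1})$ if the trace has length $i+r+1$, and let $Y(i,r)=0$ otherwise. The mean of $\phi$ is zero on padding and is $\theta\phi(x_j)$ on a copy of $x_j$.

A copy of $x_j$ has $i$ symbols to its left and $r$ to its right exactly when
$$
L<j\le K,\qquad E_1=i-(j-1-L),\qquad E_2=r-(K-j).
$$
Summing over $(L,K)$, and writing $f_j(i)=P(i-j+1\le E_1\le i)$, we obtain
$$
\mathbb EY(i,r)=\frac\theta M\sum_{j=1}^n\phi(x_j)\,f_j(i)\,P(r-n+j\le E_2\le r).
$$
We have $f_j(i)-f_j(i+1)=P(E_1=i-j+1)-P(E_1=i+1)$ and $f_j(0)=1/(t+1)$. Thus
$$
f_j(i)-f_j(i+1)+\mathbf 1\{i<t\}f_j(0)=\frac{\mathbf 1\{j\in A_i\}}{t+1}.
$$
If $j\in A_i$ and $t\le r\le n-i-1$, the probability involving $E_2$ equals one. For every such $r$, the statistic
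$$
R(i,r)=Y(i,r)-Y(i+1,r)+\mathbf 1\{i<t\}Y(0,r)
$$
therefore has mean $\frac{\theta}{M(t+1)}\sum_{j\in A_i}\phi(x_j)$.

We combine these statistics with harmonic weights. Put
$$
Q_i=\sum_{k=1}^{\lfloor n/4\rfloor}\frac{R(i,n-i-k)}k,\qquad \omega=\sum_{k=1}^{\lfloor n/4\rfloor}\frac1k,\qquad \tau=\frac{\theta\omega}{2M(t+1)}.
$$
Every value $r=n-i-k$ used here satisfies $t\le n/4\le r\le n-i-1$. Hence
$$
\frac{\mathbb EQ_i}{2\tau}+\frac{|A_i|}q=\big|\{j\in A_i:x_j=a\}\big|.
$$
Rounding recovers this count whenever the empirical mean $\overline Q_i$ over the $N$ traces satisfies $|\overline Q_i-\mathbb EQ_i|<\tau$.

Split $Q_i$ into three sums, one for each term of $R$. Within each sum, different values of $k$ require different trace lengths, so at most one term is nonzero. The length required by term $k$ is at least $n-k-t+1$. Exactly $v$ symbols are trimmed with probability $(v+1)/M$, and at most $2t$ are added. So that length has probability at most $(k+3t)/M\le(3t+1)k/M$. Consequently,
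$$
|Q_i|\le3,\qquad \mathbb EQ_i^2\le9(3t+1)\,\omega/M.
$$
Bernstein's inequality now gives
$$
P\big(|\overline Q_i-\mathbb EQ_i|\ge\tau\big)\le2\exp\!\left(-\frac{N\tau^2}{2\,\mathbb EQ_i^2+4\tau}\right)\le2\exp\!\left(-\frac{cN\ln n}{n^2}\right).
$$
A union bound over $a$, $i$, and the two halves bounds the error probability by $4qn\exp(-cN\ln n/n^2)$ for every $\mathbf x$. This is at most $\delta$ once $N\ge Cn^2\ln(n/\delta)/\ln n$. ∎
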